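# Imputing functions or imputing values? Minimax rates for function-indexed means with missing data

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $Y$ is missing at random, a family of means $Eg(Y)$, $g\in\mathscr G$, is commonly estimated one function at a time, with $g(Y)$ treated as the missing response. We determine what this costs when the error is measured uniformly over $\mathscr G$. Let the class have entropy exponent $\alpha>2$, let there be $d$ covariates, and let the nuisance functions have smoothness $s$. Under a richness condition satisfied by Hölder and convex classes, the best rate for any function-by-function method, linear or not, is $n^{-1/\alpha}+n^{-4s/(d+2s\alpha)}$. The unrestricted minimax rate is $n^{-1/\alpha}+n^{-4s/(d+4s)}$, and one hot-deck imputation of the missing values attains it. Working function by function therefore loses a power of $n$ exactly when $d>2s\alpha$. There is no such loss for a single mean, for complete data, or for a known selection probability.

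*Keywords:* Missing data; Imputation; Empirical process; Minimax rate; Separable estimator; Wasserstein distance

## 1. Introduction

There are two ways to estimate many means from an incomplete sample. One can fill in the missing values once and compute every mean from the completed sample. Or one can take the functions $g$ one by one and impute the number $g(Y)$, without ever proposing a value for $Y$. Cheng and Chu (1996) took the second route for indicator functions. Mojirsheibani (2007) developed it for general classes and bounded the uniform error in terms of entropy. Its attraction is that every parameter becomes a scalar problem. We ask whether this reduction loses anything.

We show that it can lose a power of the sample size, and we find the power. The main result is a lower bound that holds however each scalar problem is solved. We match it with a weighted average of the complete cases. We then construct an imputation of the values themselves that is minimax among all estimators.

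Let $(X_i,Y_i,\delta_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,\delta)$, with $X\in[0,1]^d$ and $Y$ in a Borel subset of $\mathbb R^p$. We always observe $(X_i,\delta_i)$, and we observe $Y_i$ when $\delta_i=1$. The data are missing at random (MAR), so that $P(\delta=1\mid X,Y)=\pi(X)$ for an unknown function $\pi$. The parameter is $\mathscr V(g)=Eg(Y)$, $g\in\mathscr G$, and the loss is
$$\|\widehat{\mathscr V}-\mathscr V\|_{\mathscr G}=\sup_{g\in\mathscr G}|\widehat{\mathscr V}(g)-\mathscr V(g)|.$$
For functions of $Y$, the estimator of Mojirsheibani (2007), which extends that of Cheng (1994), is
$$\frac1n\sum_{i=1}^n\left[\delta_ig(Y_i)+(1-\delta_i)\frac{\sum_j\delta_j\mathscr K((X_j-X_i)/h)\,g(Y_j)}{\sum_j\delta_j\mathscr K((X_j-X_i)/h)}\right],\tag{1}$$
where $\mathscr K$ is a kernel. It uses the outcomes only through the numbers $g(Y_j)$. We call an estimator *separable* if it has this property, that is, if
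$$\widehat{\mathscr V}(g)=T_g\Big(U,\ \big(X_i,\delta_i,\delta_ig(Y_i)\big)_{i\le n}\Big),\qquad g\in\mathscr G.\tag{2}$$
Here $U$ is auxiliary randomness independent of the data, and the $T_g$ are arbitrary measurable maps, one for each $g$.

Definition (2) covers (1), even with a bandwidth cross-validated separately for each $g$, and its multiple imputation version based on sample splitting. It covers all weighting, matching and hot-deck schemes whose weights or donors are chosen without looking at the outcomes. It also covers doubly robust and higher-order estimators built on any regression of $g(Y)$ on $X$. We borrow the name from sequence models, where Cai (2008) showed that coordinatewise rules cannot adapt to unknown smoothness. Here the smoothness will be known.

For nuisance functions with bounded first derivatives and entropy exponent $\alpha$, Theorem 1.3 of Mojirsheibani (2007) gives (1) an almost sure rate of about $n^{-1/(d+2+\alpha)}$. Chenouri et al. (2009) obtained Vapnik–Chervonenkis type bounds, and Sharpnack (2019) studied the consistency of nearest neighbour weights. Much more is known about a single mean. Its minimax rate is $n^{-1/2}+n^{-4s/(d+4s)}$ when the covariate density is smooth enough (Robins et al., 2008, 2009, 2017). Root-$n$ results for matching and imputation are given by Holzmann and Meister (2024) and Han and Ding (2026). Counterfactual densities and distributions are treated by Kennedy et al. (2023) and Tamano and Imaizumi (2026). We know of no earlier result that distinguishes the estimators (2) from general ones.

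For $s>0$, let $\underline s$ be the largest integer below $s$. The Hölder norm $\|u\|_s$ is the largest supremum norm of a derivative of order at most $\underline s$, plus the largest $(s-\underline s)$-Hölder constant of a derivative of order $\underline s$. Fix $L\ge2$, $f_{\min}\in(0,1]$ and $\pi_{\min}\in(0,1/4]$. The model $\mathscr M$ consists of the MAR laws that satisfy three conditions.

$(\mathscr F)$ *$X$ has a density $f\ge f_{\min}$ with $\|f\|_s\le L$.*

$(\pi)$ *$\pi\ge\pi_{\min}$ and $\|\pi\|_s\le L$.*

$(\mathscr V)$ *For each bounded measurable $g$, the function $m_g(x)=E[g(Y)\mid X=x]$ satisfies $\|m_g\|_s\le L\|g\|_\infty$.*

Condition $(\mathscr V)$ holds if $Y$ has a conditional density, relative to some probability measure, whose Hölder norm in $x$ is at most $L$. No smoothness in $y$ is required.

Two further conditions concern the class. Throughout, $\alpha>2$, and $\mathscr N_\infty$ denotes the covering number in supremum norm.

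$(\mathscr E)$ *$\|g\|_\infty\le1$ on $\mathscr G$, and $\log\mathscr N_\infty(\varepsilon,\mathscr G)\le C_0\varepsilon^{-\alpha}$ for $0<\varepsilon\le1$.*

$(\mathscr S)$ *There are $c_0,c_1>0$ and $v\in\mathbb R$ with the following property. For every large integer $K$ there are disjoint sets $A_1,\dots,A_K$, of a common even cardinality $M\ge c_1K^{\alpha-1}$, such that for every $\theta:\bigcup_kA_k\to\{0,1\}$ some $g_\theta\in\mathscr G$ satisfies*
$$g_\theta(y)=v+c_0\,\frac{k+\theta(y)}K,\qquad y\in A_k,\quad k=1,\dots,K.$$

Condition $(\mathscr E)$ is the entropy condition of Mojirsheibani (2007). Condition $(\mathscr S)$ says that the class shatters about $K^\alpha$ points at scale $1/K$ along a staircase. In Section 3 we verify it for smooth and convex classes, the two examples of that paper.

Positive constants $c,C$ depend only on $d$, $s$ and the constants in these conditions. All statements are for sufficiently large $n$.

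**Theorem 1.1.** *Under $(\mathscr E)$ and $(\mathscr S)$,*
$$\inf_{\widehat{\mathscr V}\ \mathrm{separable}}\ \sup_{P\in\mathscr M}E\|\widehat{\mathscr V}-\mathscr V\|_{\mathscr G}\ \asymp\ n^{-1/\alpha}+n^{-4s/(d+2s\alpha)}.$$
*The rate is attained by an estimator $\sum_iw_i\delta_ig(Y_i)$ whose signed weights depend neither on $g$ nor on the outcomes.*

**Theorem 1.2.** *Under $(\mathscr E)$ and $(\mathscr S)$, with the infimum taken over all estimators,*
$$\inf_{\widehat{\mathscr V}}\ \sup_{P\in\mathscr M}E\|\widehat{\mathscr V}-\mathscr V\|_{\mathscr G}\ \asymp\ n^{-1/\alpha}+n^{-4s/(d+4s)}.$$
*The rate is attained by the empirical measure of a sample in which each missing outcome has been replaced by an observed one.*

The two rates differ by a power of $n$ if and only if $d>2s\alpha$. When $2s\alpha<d\le4s(\alpha-1)$, the complete-data rate $n^{-1/\alpha}$ is still attainable, but no separable estimator attains it.

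The gap needs both an unknown $\pi$ and a large class. If $\pi$ is known, the separable Horvitz–Thompson estimator $n^{-1}\sum_i\delta_ig(Y_i)/\pi(X_i)$ has error $O(n^{-1/\alpha})$, by Lemma 4.1. For a single $g$, Theorem 2.1 gives a separable estimator with the optimal rate $n^{-1/2}+n^{-4s/(d+4s)}$.

**Remark 1.1.** Mojirsheibani (2007) imposes smoothness of the regression functions only for $g\in\mathscr G$. Theorem 1.1 remains true if $(\mathscr V)$ is weakened in this way, because its upper bound uses no more. The upper bound in Theorem 1.2 uses $(\mathscr V)$ as stated. Our estimators require the constants of the model, and we make no claim about computing time.

**Remark 1.2.** Each lower bound below involves only finitely many $g$. Elsewhere, expectations of nonmeasurable suprema are outer expectations.

## 2. Optimal estimators and the limits of separability

We begin with a family of weights indexed by $N\in[1,n]$, which plays the role of an effective sample size. The construction adapts the estimators of cubic integral functionals of Kerkyacharian and Picard (1996) and Tchetgen et al. (2008). It is also close in spirit to Robins et al. (2008).

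Let $h_0\ge h_1\ge h_2\ge h_3$ be the largest powers of $1/2$ not exceeding, respectively,
$$n^{-1/(2d)},\qquad n^{-1/d},\qquad (N/n^3)^{1/(2d)},\qquad (N/n^2)^{1/d}.$$
Put $f_1=f\pi$. Use the first $\lfloor n/2\rfloor$ observations to form the histogram estimate $\hat f_1$ of $f_1$ on dyadic cubes of side $h_0$, truncated to $[f_{\min}\pi_{\min},L]$.

Fix an integer $J\ge\max\{4,2d/(s\wedge1)\}$. From the remaining observations take disjoint subsamples $\mathscr D^0,\dots,\mathscr D^J$, whose sizes are independent Poisson variables with mean $\nu=n/(4J+4)$. If the observations run out, the estimator is zero. Let $\hat u_l$ be the measure that puts the following mass at $X_i$, for $i\in\mathscr D^l$:
$$\delta_ig(Y_i)/\nu\quad(l=0),\qquad 1/\nu\quad(l=1),\qquad \delta_i/\nu\quad(l\ge2).$$
These measures estimate the densities $u_0=f_1m_g$, $u_1=f$, and $u_l=f_1$ for $l\ge2$.

Let $\Pi_t$, $t=1,2,3$, be the $L_2$ projection onto piecewise polynomials on the dyadic cubes of side $h_t$. The total degree is at most $\underline s$ for $t=1$, and at most $J\underline s$ for $t=2,3$. The projections act on measures through their kernels. Set $t(S)=2$ if $|S|=3$, and $t(S)=3$ otherwise. Define
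$$\widehat{\mathscr V}_N(g)=\sum_{k=1}^J(-1)^{k-1}\binom Jk\sum_{\substack{S\subset\{0,\dots,k\}\\|S|\le3}}\int\hat f_1^{-k}\prod_{l\notin S}\Pi_1\hat u_l\prod_{l\in S}(\Pi_{t(S)}-\Pi_1)\hat u_l,\tag{3}$$
where $l$ ranges over $\{0,\dots,k\}$. Each product contains $\hat u_0$ exactly once. Hence (3) has the form $\sum_iw_i\delta_ig(Y_i)$, with weights free of $g$ and of the outcomes.

**Theorem 2.1.** *Put $\beta=2s/d$. The following bounds hold uniformly over $P\in\mathscr M$ and $1\le N\le n$.*

(a) *For any finite class $\mathscr H$ of functions bounded by $\varepsilon$,*
$$E\|\widehat{\mathscr V}_N-\mathscr V\|_{\mathscr H}\le C\varepsilon\left[(N/n^2)^\beta+\sqrt{\log(2|\mathscr H|)/N}\right].$$

(b) *Under $(\mathscr E)$, $\ E\|\widehat{\mathscr V}_N-\mathscr V\|_{\mathscr G}\le C\left[(N/n^2)^\beta+N^{-1/\alpha}\right]$.*

By (a), the coarse part of a function calls for a small $N$, to control the bias. Its fine details, which are small but numerous, call for a large $N$. We can meet both needs by giving up separability.

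For $g\in\mathscr G$ and $j\ge1$, let $g_j$ be a nearest member of a minimal $2^{-j}$-cover, and put $g_0=0$. Under $(\mathscr E)$, the class $\mathscr H_j=\{g_j-g_{j-1}:g\in\mathscr G\}$ satisfies
$$\max_{u\in\mathscr H_j}\|u\|_\infty\le3\cdot2^{-j},\qquad\log(2|\mathscr H_j|)\le C2^{j\alpha}.\tag{4}$$
Let $j_n$ be the least integer with $2^{j_n\alpha}\ge n$, and define
$$\check{\mathscr V}(g)=\sum_{j=1}^{j_n}\widehat{\mathscr V}_{N_j}(g_j-g_{j-1}),\qquad N_j=n\wedge\big(2^{j\alpha}n^{4\beta}\big)^{1/(1+2\beta)}.\tag{5}$$
Bartl and Mendelson (2025) also apply scalar estimators to the links of a chain, in their case to handle heavy tails in complete data.

A *completion* replaces each missing outcome by one of the observed outcomes, or by a fixed point if none is observed. Let $\widetilde{\mathscr V}$ be the empirical measure of a completion that is closest to $\check{\mathscr V}$ in $\|\cdot\|_{\mathscr G}$. Choosing donors to reproduce given targets is the idea of balanced imputation (Chauvet et al., 2011).

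**Theorem 2.2.** *Under $(\mathscr E)$,*
$$\sup_{P\in\mathscr M}E\|\widetilde{\mathscr V}-\mathscr V\|_{\mathscr G}\le C\big(n^{-1/\alpha}+n^{-4s/(d+4s)}\big).$$

Our main bound shows that no separable method can imitate (5).

**Theorem 2.3.** *Assume $(\mathscr S)$ and $d>2s\alpha$. There is $c>0$ such that every separable estimator satisfies*
$$\sup_{P\in\mathscr M}P\left\{\|\widehat{\mathscr V}-\mathscr V\|_{\mathscr G}\ge c\,n^{-4s/(d+2s\alpha)}\right\}\ge\frac13 .$$

The proof starts from two mixtures of the kind used by Robins et al. (2009). At our scale they can be told apart, but only through observations that have a close neighbour. Because the loss is a supremum, we may choose $g$ after seeing the data. We choose it so that its values at those observations erase the evidence. The map $T_g$ depends on $g$, so the choice of $g$ must itself reveal nothing. This resembles quiet planting in random constraint problems (Krzakala and Zdeborová, 2009).

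**Proof of Theorem 2.3.** We use two elementary couplings, Lemmas 4.2 and 4.3.

1\. *Two mixtures.* Fix a smooth nonzero function $\phi$ with compact support in $(0,1)^d$, with $|\phi|\le1$ and $\int\phi=0$. Let $1/h$ be an integer. Divide $[0,1]^d$ into cubes $Q=x_Q+[0,h)^d$, and put $\phi_h(x)=\phi((x-x_Q)/h)$ on $Q$. For signs $\lambda=(\lambda_Q)$ define
$$\xi(x)=a\lambda_Q\phi_h(x)\quad(x\in Q),\qquad a=c_2h^s.$$
Here $c_2\le1/2$ is a constant so small that $\|\xi\|_s$ and $\|\xi^2\|_s$ are at most $1$.

Take the sets $A_1,\dots,A_K$ of $(\mathscr S)$, and put $\psi_k=(2k-K-1)/K$. For $j=1,2$, define the MAR law $P^{(j)}_\lambda$ as follows. The covariate is uniform, and $\pi=(1+\xi)/2$. Given $X=x$, draw a *level* $\kappa$ with
$$P(\kappa=k\mid X=x)=\frac{1+\xi(x)^j\psi_k}K,\qquad k=1,\dots,K,$$
and then draw $Y$ uniformly from $A_\kappa$. All these laws belong to $\mathscr M$. *Mixture $j$* is the law of the sample under $P^{(j)}_\lambda$ when the signs are independent and uniform.

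Call $\theta$ *balanced* if it equals $1$ on exactly half of each $A_k$. For balanced $\theta$, the value of $\mathscr V(g_\theta)$ under $P_\lambda^{(j)}$ is
$$v_j=v+c_0\left(\frac{K+2}{2K}+\frac{K^2-1}{6K^2}\int\xi^j\right).$$
Since $\int\xi=0$ and $\int\xi^2=a^2\int\phi^2$, this depends on neither $\lambda$ nor $\theta$, and
$$v_2-v_1\ge ch^{2s}.\tag{6}$$

2\. *Conditioning on the design.* The design $\mathscr X=(X_i,\delta_i)_{i\le n}$ has the same law in the two mixtures. Given $\mathscr X$, the signs are independent, and the probability of $\lambda_Q$ is proportional to
$$\prod_{i:X_i\in Q}\big(1+(2\delta_i-1)a\lambda_Q\phi_h(X_i)\big).$$
Outcomes in different cubes are therefore conditionally independent.

Call an observation *solitary* if it is alone in its cube, and *crowded* otherwise. For a solitary complete case, $E[\lambda_Q\mid\mathscr X]=a\phi_h(X_i)$. Its level thus has the conditional law $K^{-1}(1+a^2\phi_h(X_i)^2\psi_k)$ in both mixtures.

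Suppose that $nh^d\le n^{-\epsilon}$ for a fixed $\epsilon>0$, and fix an integer $m_0>1/\epsilon$. Call the design *good* if no cube contains more than $m_0$ observations and at most $20n^2h^d$ observations are crowded. The first requirement fails with probability at most $n(nh^d)^{m_0}\to0$. The second fails with probability at most $1/20$, by Markov's inequality. So the design is good with probability at least $0.9$.

On a good design, $|E[\lambda_Q\mid\mathscr X]|\le Ca$. Let $q_Q^{(j)}$ be the conditional law, in mixture $j$, of the levels of the $m$ complete cases in $Q$. Expanding the product in
$$q_Q^{(j)}(k_1,\dots,k_m)=K^{-m}E\Big[\prod_i\big(1+\xi(X_i)^j\psi_{k_i}\big)\Bigm|\mathscr X\Big]$$
gives
$$|K^mq_Q^{(j)}-1|\le C_1a^2,\qquad j=1,2,\tag{7}$$
where $C_1$ depends only on $m_0$.

3\. *Choice of scales.* Take $h=1/\lceil Bn^{2/(d+2s\alpha)}\rceil$, with $B\ge1$ to be fixed. Step 2 applies with $\epsilon=(d-2s\alpha)/(d+2s\alpha)$. Put
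$$\eta=\frac{3^{-m_0}}{24m_0},\qquad K=\left\lfloor\frac{\eta}{C_1a^2}\right\rfloor,\qquad R=\lfloor M/8\rfloor .$$
The right side of (7) is then at most $\eta/K$, as Lemma 4.2 requires. Moreover,
$$KR\ge cK^\alpha\ge ch^{-2s\alpha}\ge cB^{d+2s\alpha}n^2h^d,$$
with constants free of $B$. Fix $B$ so large that
$$KR\ge80n^2h^d.\tag{8}$$

4\. *Choosing the function.* In mixture 1, let $\theta$ be uniform among the balanced labellings and independent of the data. Do the same in mixture 2 when the design is not good. For a good design in mixture 2, we generate the outcomes and $\theta$ together, from three independent ingredients.

(i) Draw the outcomes of the solitary complete cases from their conditional law.

(ii) Independently in each cube with crowded complete cases, apply Lemma 4.2 with $q=q_Q^{(1)}$ and $q'=q_Q^{(2)}$. This gives each such case a level $\kappa_i'$ and a bit $\sigma_i$.

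(iii) Independently for each $k$, draw a list of pairs in $A_k\times\{0,1\}$. Its first $R$ entries come from Lemma 4.3. Its later entries consist of independent uniform points and independent Bernoulli$(3/4)$ bits.

Hand out list $k$, in order, to the crowded complete cases of level $k$. Denote the pair received by case $i$ by $(Y_i,b_i)$. Given (i) and (ii), these $Y_i$ are independent and uniform on the sets $A_{\kappa_i'}$. So the observed data have exactly the conditional law of mixture 2. Also, given (i) and (ii), the $b_i$ are independent Bernoulli$(3/4)$ variables.

Say that the construction *succeeds* if no list supplies more than $R$ cases and the event in Lemma 4.3 holds for every list. Given the design, the levels in mixture 2 are independent, and each value has probability at most $2/K$. By (8), the expected number of cases supplied by any one list is at most $R/2$. Chernoff's inequality and Lemma 4.3 bound the probability of failure by $3Ke^{-cR}$. This tends to zero because $R\ge cK^{\alpha-1}$.

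On success, two crowded cases with the same outcome both have $b_i=0$. The prescriptions
$$\theta(Y_i)=\sigma_ib_i\qquad(i\text{ crowded and complete})\tag{9}$$
are therefore consistent. They concern at most $M/8$ points of each $A_k$, so some balanced labelling satisfies them. Choose $\theta$ uniformly among those that do. On failure, choose it uniformly among all balanced labellings.

5\. *The estimator sees the same thing.* Fix a good design. Condition on (i), (ii) and all the bits in the lists. The joint law of the points in the lists and $\theta$ is invariant under permutations within each $A_k$. These permutations act transitively on the balanced labellings, so $\theta$ is conditionally uniform. In mixture 2, the three objects
$$\theta,\qquad(Y_i)_{i\text{ solitary, complete}},\qquad(\kappa_i'+\sigma_ib_i)_{i\text{ crowded, complete}}\tag{10}$$
are thus independent.

In mixture 1, consider the same triple with $\kappa_i+\theta(Y_i)$ in the last place. Given $\theta$ and the levels, the variables $\theta(Y_i)$ are independent fair bits, because $\theta$ is balanced. So this triple also has independent components.

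The first components have the same law in the two mixtures. So do the second, by Step 2, and the third, by Lemma 4.2. The two triples therefore have the same law.

By $(\mathscr S)$, the triple and the design determine $\theta$ and all the numbers $\delta_ig_\theta(Y_i)$ in mixture 1. By (9), they determine them through the same formula in mixture 2, whenever the construction succeeds. It follows from (2) that the two laws of the real random variable $\widehat{\mathscr V}(g_\theta)$ are within $0.1+o(1)$ in total variation.

For at least one $j$, the event $|\widehat{\mathscr V}(g_\theta)-v_j|\ge(v_2-v_1)/2$ then has probability at least $1/3$ in mixture $j$. On this event,
$$\max_{\theta'\text{ balanced}}|\widehat{\mathscr V}(g_{\theta'})-v_j|\ge(v_2-v_1)/2 .$$
The last event involves only the data and $U$, so it has probability at least $1/3$ under some $P_\lambda^{(j)}$. Together with (6), this proves the theorem. □

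## 3. Applications to differentiable and convex functions

In this section $Y\in[0,1]^p$. One criterion gives $(\mathscr S)$ in both applications.

**Lemma 3.1.** *Let $p/r>2$ and $\rho>0$. Let $g_*$ be continuously differentiable, with $\partial g_*/\partial y_1>0$ on $[0,1]^p$. If $\mathscr G$ contains $g_*+u$ for every smooth $u$ with $\|u\|_r\le\rho$, then $(\mathscr S)$ holds with $\alpha=p/r$.*

### 3.1. Differentiable functions and the Wasserstein distance

Let $\mathscr G=\{g:\|g\|_r\le1\}$, with $p>2r$. Condition $(\mathscr E)$ holds with $\alpha=p/r$ (Kolmogorov and Tikhomirov, 1959). Lemma 3.1 applies with $g_*(y)=y_1/4$ and $\rho=1/2$. Separable estimators are therefore suboptimal exactly when $d/s>2p/r$.

For $r=1$, the loss between probability measures is equivalent to the Wasserstein distance $W_1$. With Lipschitz nuisance functions ($s=1$) and $p\ge3$, the rates are as follows.

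| Number of covariates | Best separable rate | Minimax rate |
|---|---|---|
| $d\le2p$ | $n^{-1/p}$ | $n^{-1/p}$ |
| $2p<d\le4p-4$ | $n^{-4/(d+2p)}$ | $n^{-1/p}$ |
| $d>4p-4$ | $n^{-4/(d+2p)}$ | $n^{-4/(d+4)}$ |

For $p=3$ and $d=8$, the entropy bound for (1) is about $n^{-1/13}$. The best separable rate is $n^{-2/7}$, while the completed sample attains the complete-data rate $n^{-1/3}$. In the last two rows, any rate-optimal choice of weights or donors must look at the outcomes.

### 3.2. Convex functions

Let $\mathscr G$ consist of the convex 1-Lipschitz functions bounded by $1$, with $p\ge5$. Condition $(\mathscr E)$ holds with $\alpha=p/2$ (Bronshtein, 1976). The function $g_*(y)=(|y|^2+y_1)/(8p)$ is strongly convex, and it stays in $\mathscr G$ under perturbations of small Hölder norm of order $2$. So Lemma 3.1 applies with $r=2$.

The best separable rate is $n^{-2/p}+n^{-4s/(d+sp)}$, and the minimax rate is $n^{-2/p}+n^{-4s/(d+4s)}$. They differ exactly when $d>sp$.

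## 4. Proofs of auxiliary results

We need three lemmas. The first is the standard chaining bound, in the manner of Dudley (1969). The other two are the couplings used in Section 2.

**Lemma 4.1.** *Let $\mu_1,\dots,\mu_m$ be independent random signed measures with total variations $D_1,\dots,D_m$. Suppose that $\sum_iED_i\le C$ and $\sum_iED_i^2\le C/N$, where $N\ge1$. Put $W=\sum_i(\mu_i-E\mu_i)$. For a finite class $\mathscr H$ bounded by $\varepsilon$,*
$$E\|W\|_{\mathscr H}\le C'\varepsilon\sqrt{\log(2|\mathscr H|)/N}.$$
*Under $(\mathscr E)$, $\ E\|W\|_{\mathscr G}\le C'N^{-1/\alpha}$.*

**Lemma 4.2.** *Let $q,q'$ be probability mass functions on $\{1,\dots,K\}^m$. Suppose that $|K^mq-1|$ and $|K^mq'-1|$ are at most $\eta/K$, where $\eta\le3^{-m}/(24m)$. Then there is a random pair $(\kappa',\sigma)$, with $\kappa'\sim q'$ and $\sigma\in\{0,1\}^m$, such that*
$$(\kappa_i'+\sigma_ib_i)_{i\le m}\overset d=(\kappa_i+\zeta_i)_{i\le m}.$$
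*Here $\kappa\sim q$, the $b_i$ are iid Bernoulli$(3/4)$ and independent of $(\kappa',\sigma)$, and the $\zeta_i$ are iid Bernoulli$(1/2)$ and independent of $\kappa$.*

**Lemma 4.3.** *Let $A$ have $M$ elements, and let $R\le M/8$. One can couple iid uniform points $y_1,\dots,y_R$ of $A$ with iid Bernoulli$(3/4)$ bits $b_1,\dots,b_R$ so that the joint law is invariant under permutations of $A$, and*
$$P\{\text{every }y_i\text{ with }b_i=1\text{ occurs only once in the list}\}\ge1-2e^{-cR}.$$

**Proof of Theorem 1.1.** The upper bound is Theorem 2.1(b) with $N=n\wedge n^{2\alpha\beta/(1+\alpha\beta)}$. When $d>2s\alpha$, the second term of the rate dominates, and Theorem 2.3 gives the lower bound. It remains to show that every estimator has maximal risk at least $cn^{-1/\alpha}$.

Choose $K\asymp n^{1/\alpha}$ with $KM\ge4n$. Split each $A_k$ into pairs, giving $D=KM/2$ pairs in all. A selection $\omega$ picks one point from each pair. Let $X$ be uniform, let $\pi\equiv1$, and let $Y$ be independent of $X$ and uniform on $\omega$.

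If $\omega$ and $\omega'$ differ in $H$ pairs and $\theta$ is the indicator of $\omega$, then the two values of $\mathscr V(g_\theta)$ differ by $c_0H/(KD)$. Given an estimator, let $\hat\omega$ be a selection whose parameter is nearest to it, uniformly over the $g_\theta$. The loss is at least $c_0/(2KD)$ times the number of pairs in which $\hat\omega$ is wrong. At least $D/2$ pairs are not visited by the sample. For uniformly random $\omega$, the expected number of errors is therefore at least $D/4$. The risk is at least $c_0/(8K)$. □

**Proof of Theorem 1.2.** The upper bound is Theorem 2.2, and the lower bound $cn^{-1/\alpha}$ was just proved. The other term matters only if $d>4s$. For it we repeat the argument of Robins et al. (2009) in our model.

Use Steps 1 and 2 of the proof of Theorem 2.3, with $K$ fixed and $h=1/\lceil Bn^{2/(d+4s)}\rceil$. Given a good design, the two laws of the outcomes are products over cubes, and they differ only in cubes with crowded observations. By (7), their squared Hellinger distance is at most $Cn^2h^da^4\le CB^{-(d+4s)}$. For large $B$ the mixtures are within $0.2$ in total variation. Now (6), for one fixed balanced $\theta$, gives the lower bound $cn^{-4s/(d+4s)}$. □

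**Proof of Theorem 2.1.** The observations run out with probability at most $e^{-cn}$, and the error at $g$ is then at most $\|g\|_\infty$. We may therefore suppose that the supply is unlimited. The subsamples are then independent Poisson processes, independent of $\hat f_1$.

*The pilot estimate.* The usual bias and binomial moment bounds, with our choice of $J$, give
$$\sup_xE|\hat f_1(x)-f_1(x)|^J\le C\big(h_0^{s\wedge1}+(nh_0^d)^{-1/2}\big)^J\le C/n.$$
Put $I_k=\int\hat f_1^{-k}u_0u_1\cdots u_k=\int fm_g\,(f_1/\hat f_1)^k$. By the binomial theorem,
$$\mathscr V(g)-\sum_{k=1}^J(-1)^{k-1}\binom JkI_k=\int fm_g\,(1-f_1/\hat f_1)^J.\tag{11}$$
In absolute value, this is at most $\|g\|_\infty$ times a variable that is free of $g$ and has mean $O(1/n)$. From now on we condition on $\hat f_1$.

*The bias.* By linearity we may take $\|g\|_\infty\le1$, so that $\|u_l\|_s\le C$ for every $l$. By independence and MAR, the mean of (3) is the same expression with $u_l$ in place of $\hat u_l$. Write $e_l=u_l-\Pi_1u_l$ and $\Omega_S=\hat f_1^{-k}\prod_{l\notin S}\Pi_1u_l$. We have to compare
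$$I_k=\sum_S\int\Omega_S\prod_{l\in S}e_l\qquad\text{with}\qquad\sum_{|S|\le3}\int\Omega_S\prod_{l\in S}\Pi_{t(S)}e_l .$$
The terms with $|S|\le1$ agree, since $\Omega_S$ lies in the range of $\Pi_3$ when $|S|=1$. The terms with $|S|\ge4$ are $O(h_1^{4s})$.

For $|S|=2,3$ we use the following fact. Let $z_0,\dots,z_m$, $m\le3$, have bounded $s$-Hölder norms on the unit cube. Let $\Pi$ project onto piecewise polynomials of mesh $\tau$ and fixed degree at least $\underline s$. Then
$$\Big|\int z_0\prod_{l\ge1}z_l-\int z_0\prod_{l\ge1}\Pi z_l\Big|\le C\tau^{2s}.\tag{12}$$
To see this, expand in the residuals $z_l-\Pi z_l$, which are uniformly $O(\tau^s)$. Terms with two or more residuals are $O(\tau^{2s})$. A term with one residual has the form $\int(z_l-\Pi z_l)Z$ with $\|Z\|_s\le C$. It equals $\int(z_l-\Pi z_l)(Z-\Pi Z)$, which is also $O(\tau^{2s})$.

Rescale a cube of side $h_1$ to the unit cube. By Taylor's theorem, the rescaled $u_l$ is a polynomial of degree at most $\underline s$ plus a function of Hölder norm $O(h_1^s)$. Also $\hat f_1$ is constant there. Hence the rescaled $\Omega_S$ and $h_1^{-s}e_l$ have bounded Hölder norms. Applying (12) and summing over cubes bounds the error for $S$ by $Ch_1^{s|S|}(h_{t(S)}/h_1)^{2s}$.

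Since $h_2^2\le Ch_1h_3$ and $h_1^2\le Ch_3$, the bias, apart from (11), is at most
$$C\big(h_1^{4s}+h_3^{2s}+h_1^sh_2^{2s}\big)\le Ch_3^{2s}\le C(N/n^2)^\beta.\tag{13}$$

*The fluctuation.* Restrict the integrals in (3) to a dyadic cube $Q$ of side $h_1$. This defines a signed measure $\mu_Q$ on the outcome space, with total variation $D_Q$. It depends only on the subsample points in $Q$, so the $\mu_Q$ are independent.

Let $\chi_t(x,x')$ indicate that $x$ and $x'$ lie in the same dyadic cube of side $h_t$, and put
$$H_{l,t}(x)=(\nu h_t^d)^{-1}\sum_{i\in\mathscr D^l}\chi_t(x,X_i).$$
The kernel of $\Pi_t$ is bounded by $Ch_t^{-d}\chi_t$. Thus $D_Q$ is at most a sum of boundedly many terms $C\int_Q\prod_lH_{l,t_l}$. In each term all the $t_l$ equal $1$, except that either at most two equal $3$ or at most three equal $2$.

The Poisson moment formulas give
$$EH_{l,t}(x)\le C,\qquad EH_{l,t}(x)H_{l,t}(x')\le C\Big(1+\frac{\chi_t(x,x')}{nh_t^d}\Big).$$
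Hence $\sum_QED_Q\le C$. Since $nh_1^d\asymp1$, we also have
$$\begin{aligned}\sum_QED_Q^2&\le C\iint\chi_1\left[\Big(1+\frac{\chi_3}{nh_3^d}\Big)^2+\Big(1+\frac{\chi_2}{nh_2^d}\Big)^3\right]dx\,dx'\\&\le C\left(h_1^d+\frac1{n^2h_3^d}+\frac1{n^3h_2^{2d}}\right)\le\frac CN .\end{aligned}$$
Both assertions now follow from Lemma 4.1, (11) and (13). □

**Proof of Theorem 2.2.** Put $\gamma=\beta/(1+2\beta)=2s/(d+4s)$. By (4), (5) and Theorem 2.1(a),
$$E\|\check{\mathscr V}-\mathscr V\|_{\mathscr G}\le2^{-j_n}+C\sum_{j=1}^{j_n}2^{-j}\left[\Big(\frac{2^{j\alpha}}{n^2}\Big)^\gamma+\Big(\frac{2^{j\alpha}}n\Big)^{1/2}\right].$$
The second terms sum to $O(n^{-1/\alpha})$, because $\alpha>2$. If $\alpha\gamma<1$, the first terms sum to $O(n^{-2\gamma})$. Otherwise each of these $O(\log n)$ terms is $O(n^{-1/\alpha-\gamma})$. So $\check{\mathscr V}$ has the required rate.

The error of $\widetilde{\mathscr V}$ is at most $2\|\check{\mathscr V}-\mathscr V\|_{\mathscr G}$ plus the error of the best completion. It therefore suffices to exhibit a random completion, which may depend on $\pi$, with expected error $O(n^{-1/\alpha})$.

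Put $\omega_j=\delta_j(1/\pi(X_j)-1)$, $\Omega=\sum_j\omega_j$ and $n_0=\sum_i(1-\delta_i)$. If $\Omega>0$, draw the donors independently with probabilities $\omega_j/\Omega$. Otherwise use any fixed completion. By Lemma 4.1, applied given the data with $N=n$, the completed empirical measure is within $Cn^{-1/\alpha}$ of its conditional mean, in expectation.

That conditional mean is within $|n_0-\Omega|/n$ of the Horvitz–Thompson estimator. Here $E|n_0-\Omega|\le C\sqrt n$, since the variables $1-\delta_i/\pi(X_i)$ are bounded and centred. Finally, the Horvitz–Thompson estimator is unbiased, and Lemma 4.1 bounds its expected error by $Cn^{-1/\alpha}$. □

**Proof of Lemma 3.1.** Let $v$ be the value of $g_*$ at the centre of the cube. For a small enough $c_0$, each slab
$$S_k=\{y:\ c_0(k-1)/K<g_*(y)-v\le c_0k/K\},\qquad k=1,\dots,K,$$
has volume at least $c/K$. It meets each line parallel to the first axis in length at most $C/K$.

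Put $\tau=BK^{-1/r}$. We choose points one at a time, $M$ in each slab, at mutual distances greater than $2\tau$. A ball of radius $2\tau$ covers volume at most $C\tau^{p-1}\min(\tau,1/K)$ of $S_k$. Only balls centred in at most $C(1+K\tau)$ of the slabs can meet $S_k$. The part of $S_k$ excluded by earlier points thus has volume at most $CM\tau^p$. So the choice is possible with an even $M\asymp1/(K\tau^p)\asymp K^{p/r-1}$. Let $A_k$ be the set of points chosen in $S_k$.

Let $\chi$ be smooth and supported in the unit ball, with $\chi(0)=1$. Given $\theta$, put
$$u=\sum_k\sum_{y\in A_k}\Big(v+c_0\frac{k+\theta(y)}K-g_*(y)\Big)\,\chi\Big(\frac{\cdot-y}\tau\Big).$$
The supports are disjoint and the coefficients lie in $[0,2c_0/K]$. For large $K$, therefore, $\|u\|_r\le C\tau^{-r}/K=CB^{-r}$. Fix $B$ so that this is at most $\rho$, and take $g_\theta=g_*+u$. □

**Proof of Lemma 4.1.** Symmetrization, followed by the maximal inequality for Rademacher sums, gives
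$$E\|W\|_{\mathscr H}\le2\varepsilon\sqrt{2\log(2|\mathscr H|)}\ E\Big(\sum_iD_i^2\Big)^{1/2}.$$
This proves the first claim. Apply it to the classes in (4), and bound $W(g-g_k)$ through total variation. We obtain
$$E\|W\|_{\mathscr G}\le C2^{-k}+CN^{-1/2}\sum_{j\le k}2^{j(\alpha/2-1)}.$$
Now choose $k$ with $2^{k\alpha}\asymp N$. □

**Proof of Lemma 4.2.** Define two linear maps from signed measures on $\{1,\dots,K\}$ to signed measures on $\{1,\dots,K\}\times\{0,1\}$:
$$\Lambda_0u(k,1)=\tfrac23u(k),\qquad\Lambda_1u(k,1)=\tfrac43\sum_{k'\le k}u(k'),\qquad\Lambda_tu(k,0)=u(k)-\Lambda_tu(k,1).$$
Both images have first marginal $u$. For the supremum norm on mass functions, $\|\Lambda_0\|\le1$ and $\|\Lambda_1\|\le3K$.

Let $G$ be the Markov kernel that sends $(k,\sigma)$ to $k+\sigma b$, where $b$ is Bernoulli$(3/4)$. Then $G\Lambda_0u$ is the convolution of $u$ with a fair bit. If $u$ has total mass zero, then $G\Lambda_1u=0$. Indeed, its mass at $k\le K$ is
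$$u(k)-\sum_{k'\le k}u(k')+\sum_{k'\le k-1}u(k')=0,$$
and its mass at $K+1$ is the total mass of $u$.

Let $E_j$ denote averaging over coordinate $j$, and put $\Delta_j=(I-E_j)E_1\cdots E_{j-1}(q'-q)$. Then $q'-q=\sum_{j\le m}\Delta_j$. Each $\Delta_j$ sums to zero in coordinate $j$, and $|\Delta_j|\le4\eta K^{-m-1}$. Let $\Lambda^{(j)}$ act as $\Lambda_1$ in coordinate $j$ and as $\Lambda_0$ in the others. Define
$$\Gamma=\Lambda_0^{\otimes m}q+\sum_{j=1}^m\Lambda^{(j)}\Delta_j .$$
The marginal of $\Gamma$ on $\{1,\dots,K\}^m$ is $q'$. Moreover, $G^{\otimes m}\Gamma=(G\Lambda_0)^{\otimes m}q$, which is the law of $\kappa+\zeta$. Finally,
$$\Gamma\ge K^{-m}\big(3^{-m}(1-\eta)-12m\eta\big)\ge0 .$$
So $\Gamma$ is the required law of $(\kappa',\sigma)$. □

**Proof of Lemma 4.3.** Draw the $y_i$, and let $I$ be the set of indices whose value occurs only once. Then $E|I|=R(1-1/M)^{R-1}\ge7R/8$, and changing one point changes $|I|$ by at most $2$. Independently draw a binomial variable $Z$ with parameters $R$ and $3/4$. By the bounded differences inequality, $Z\le13R/16\le|I|$ except with probability at most $2e^{-cR}$.

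If $Z\le|I|$, put $b_i=1$ on a uniformly chosen subset of $I$ of size $Z$. Otherwise use a uniformly chosen subset of $\{1,\dots,R\}$ of size $Z$. The remaining bits are zero. The vector $(b_i)$ is exchangeable and its sum is binomial, so its entries are iid Bernoulli$(3/4)$. The construction commutes with permutations of $A$. □
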